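\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\def\ve{\varepsilon}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\D{\mathbb D}
\def\cL{\mathcal L}
\def\cX{\mathcal X}
\def\cA{\mathcal A}
\def\cM{\mathcal M}
\def\fm{\mathfrak m}
\def\vmax{v_{\max}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{\bf Cycles and chaos in a model of debt\\ with bankruptcy risk and currency devaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time dependent Hamilton-Jacobi system of the debt management model of Capuani, Gilmore and Nguyen. Its steady states give the stationary feedback equilibria, and its Cauchy problem is backward induction from a finite horizon. Assume that volatility, growth rate and interest rate satisfy $\sigma^2<\mu<r$, and that lenders recover their capital in full at bankruptcy. Given any smooth flow on a closed manifold, we construct a bankruptcy threshold, an increasing bankruptcy risk and a uniformly convex devaluation cost with two properties. The system has exactly one steady state. It also has an attractor, made of time dependent equilibria, whose oscillation amplitudes follow the given flow, up to a change of time scale and an arbitrarily small error in the velocity. The same construction yields attracting devaluation cycles, attractors with positive entropy, and open sets of terminal data for which the finite horizon equilibria have no limit. The oscillations have small amplitude, and along them the borrower rolls over the whole debt.
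\end{abstract}

\section{Introduction}
Consider the parabolic system of Hamilton-Jacobi equations
\begin{equation}\label{HJ}
\begin{cases}
V_\tau~=~-(r+\rho(x))V+\rho(x)B+H(x,V_x,p)+\dfrac{\sigma^2x^2}{2}V_{xx}\,,\\[8pt]
p_\tau~=~(r+\lambda)-\big(r+\lambda+\tilde v(xV_x)\big)p+\rho(x)[\theta(x)-p]+H_\xi(x,V_x,p)\,p_x+\dfrac{\sigma^2x^2}{2}p_{xx}\,,
\end{cases}
\end{equation}
for $0<x<x^*$, with boundary conditions
\begin{equation}\label{BC}
V(\tau,0)=0,\qquad V(\tau,x^*)=B,\qquad p(\tau,0)=1,\qquad p(\tau,x^*)=\theta(x^*).
\end{equation}
It describes a game between a sovereign state and competitive risk-neutral lenders, introduced in \cite{CGN}. The variable $x$ is the ratio of debt to income, and $\tau$ is time counted backward. The unknowns are the optimal cost $V$ of the borrower and the price $p$ of its bonds. The state chooses how much to repay and how fast to devalue its currency. Bankruptcy arrives at rate $\rho(x)$, and at once if $x$ reaches $x^*$. It costs the borrower $B$ and leaves the lenders a fraction $\theta$ of their capital. None of these data depends on time.

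The model descends from \cite{NT} and from the mathematical studies \cite{BJ,BMNP,BN,MN}, where stationary equilibria are constructed. In \cite{BMNP,CGN,MN}, existence is proved by regularizing the parabolic system and applying a fixed point theorem of Amann \cite{Am}. This produces a steady state, but it does not tell whether other solutions approach it. The question matters because solving (\ref{HJ}) up to $\tau=T$ means solving the game with horizon $T$. In the economics literature, the limit as $T\to\infty$ is a usual way to compute and select an equilibrium, see for instance \cite{HM}. Self-fulfilling behavior in debt markets is mostly studied there through the coexistence of several equilibria under the same fundamentals \cite{AA,Ca,LW}. One may therefore expect that, when the stationary equilibrium is unique, it governs the game with a long horizon.

The present paper shows that this expectation fails, and that uniqueness of the steady state is compatible with almost any dynamics. Let $\sigma^2<\mu<r$, where $\mu$ is the growth rate of income, and let $\theta\equiv1$. For any $\lambda\ge0$, any bankruptcy cost and any repayment cost, we prove the following.
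\begin{itemize}
\item {\it One can choose $x^*$, $\rho$ and the devaluation cost, within the assumptions of \cite{CGN}, so that (\ref{HJ})--(\ref{BC}) has exactly one steady state and also an asymptotically stable periodic orbit. For all terminal data near the steady state, outside a nowhere dense set, the finite horizon equilibria have no limit as $T\to\infty$.}
\item {\it For other choices, the steady state is again unique and there is an attractor whose points oscillate with $d$ frequencies. The $d$ amplitudes follow a prescribed smooth flow on a closed manifold, up to a change of time scale and an arbitrarily small error in the velocity. In particular, the attractor can have positive topological entropy.}
\end{itemize}
Each orbit on these attractors is an equilibrium of the infinite horizon game. The fluctuations are caused by the option to devalue: without it, $\theta\equiv1$ forces $p\equiv1$, and the game reduces to an ordinary control problem. The largest admissible rate of devaluation can be taken arbitrarily small. We point out the scope of these results. The functions $\rho$ and $c$ (the devaluation cost) are constructed rather than given, and the oscillations are small. Moreover, $x^*$ is so large that the borrower rolls over the whole debt, as in the Ponzi regime of \cite{BMNP}.

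The mechanism is as follows. Expected devaluation lowers the bond price, which speeds up the growth of the debt and raises $V$. The incentive to devalue depends on the slope $xV_x$. It therefore increases on one side of the disturbance and decreases on the other. In the variable $y=\ln x$, and to leading order, a perturbation $W$ of $V$ satisfies
\[
(\partial_\tau-\partial_y^2)^2\,W~=~g(y)\,W_y\,,
\]
where $g\ge0$ measures how strongly devaluation responds to its incentive. The coupling is of odd order, as in the flutter of elastic panels \cite{Bo}. We show that it cannot create a second steady state, but can push any number of complex eigenvalues onto the imaginary axis. We then prescribe the normal form on the center manifold.

Realizing vector fields on invariant manifolds of parabolic equations is an idea of Pol\'a\v cik \cite{Po}, developed for systems by Vakulenko \cite{Va}. Those works design the reaction terms. Here the form of the equations is dictated by the game, and one can only adjust an increasing function $\rho(x)$ and a convex function $c(v)$. Results of the same spirit are known for optimal growth paths \cite{BM}, and oscillating equilibria occur in non-monotone mean field games \cite{Ci}. See also \cite{SDJ} for a recent realization result in another setting. We know of no earlier periodic or chaotic equilibria for the debt models above.

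Section 2 recalls the model and relates (\ref{HJ}) to feedback equilibria. Section 3 begins with the main theorem and its corollaries. We then study the linearized system and the steady state, prove the theorem, and finally describe the game with a long horizon.

\section{The model and its system of Hamilton-Jacobi equations}
\subsection{The model}
We follow \cite{CGN}, where a derivation can be found. The constants are:
\begin{itemize}
\item $r>0$, the interest and discount rate, and $\lambda\ge0$, the rate at which bonds mature;
\item $\mu$ and $\sigma>0$, the mean growth rate and the volatility of income.
\end{itemize}
The borrower pays a fraction $u\in[0,1[$ of its income to the lenders and devalues at a rate $v\in[0,\vmax[$. If bonds sell at price $p$, the debt-to-income ratio solves
\begin{equation}\label{SDE}
dx~=~\left[\left(\frac{\lambda+r}{p}-\lambda+\sigma^2-\mu-v\right)x-\frac up\right]dt-\sigma x\,d\mathcal W,
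\end{equation}
where $\mathcal W$ is a Brownian motion. The state $x=0$ is absorbing and costs nothing. The bankruptcy time $\mathcal T$ is the first time at which $x$ reaches $x^*$ or a clock with intensity $\rho(x)$ rings. Starting from $x(t_0)=x_0$, the borrower minimizes
\begin{equation}\label{cost}
\mathbb E\left[\int_{t_0}^{\mathcal T}e^{-r(t-t_0)}\big(L(u)+c(v)\big)\,dt+e^{-r(\mathcal T-t_0)}B\right].
\end{equation}
Competition among the lenders requires
\begin{equation}\label{price}
p(t_0,x_0)=\mathbb E\left[\int_{t_0}^{\mathcal T}(r+\lambda)\,e(t)\,dt+e(\mathcal T)\,\theta(x(\mathcal T))\right],\qquad e(t):=\exp\left\{-\int_{t_0}^t(r+\lambda+v)\,ds\right\}.
\end{equation}
In the game with horizon $T$ and terminal data $(V_T,p_T)$, these formulas change on the event $\mathcal T>T$. There $\mathcal T$, $B$ and $\theta$ are replaced by $T$, $V_T(x(T))$ and $p_T$.

The standing assumptions of \cite{CGN} are the following.
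{\it
\begin{itemize}
\item[{\bf(A1)}] $\theta:[0,x^*]\to\,]0,1]$ is continuous, non-increasing, and locally Lipschitz on $[0,x^*[$.
\item[{\bf(A2)}] $\rho\in C^1([0,x^*[)$ is non-decreasing, $\rho(0)=0$, and $\rho(x)\to+\infty$ as $x\to x^*$.
\item[{\bf(A3)}] $L\in C^2([0,1[)$ and $c\in C^2([0,\vmax[)$ vanish at $0$ and tend to $+\infty$ at the right endpoint. Moreover $L',c'>0$, $\inf L''>0$ and $\inf c''>0$.
\end{itemize}}

\subsection{System of Hamilton-Jacobi equations}
\begin{definition}[Feedback equilibrium]
A triple $(u,v,p)(t,x)$, defined for $t\in\R$ or for $t\in[0,T]$, is a feedback equilibrium if for every $(t_0,x_0)$:
\begin{itemize}
\item[(i)] given $p$, the feedback $(u,v)$ minimizes (\ref{cost}) among progressively measurable controls;
\item[(ii)] given $(u,v)$, the price $p$ satisfies (\ref{price}).
\end{itemize}
\end{definition}
Set $L^\circ(\xi)=\max_u\{u\xi-L(u)\}$ and $c^\circ(\xi)=\max_v\{v\xi-c(v)\}$. The maxima are attained at $\tilde u=(L^\circ)'$ and $\tilde v=(c^\circ)'$. These are Lipschitz functions, which vanish for $\xi\le L'(0)$ and $\xi\le c'(0)$ respectively. The Hamiltonian in (\ref{HJ}) is
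\[
H(x,\xi,p)~=~-L^\circ(\xi/p)-c^\circ(x\xi)+\left(\frac{\lambda+r}{p}-\lambda+\sigma^2-\mu\right)x\xi\,.
\]
A {\it steady state} is a time independent solution $(\bar V,\bar p)$ of (\ref{HJ})--(\ref{BC}), continuous on $[0,x^*]$ and $C^2$ on $]0,x^*[$, with $\bar p>0$.

Let $\cX$ be the space of functions $f$ such that $y\mapsto e^{-y}f(e^y)$ belongs to $H^{7/4}(]-\infty,\ln x^*[)$ and vanishes at $\ln x^*$. It embeds in $C^1([0,x^*])$. Our phase space is $(\bar V,\bar p)+\cX^2$. Solutions are continuous curves in this space which solve (\ref{HJ}) in the sense of analytic semigroups \cite{He}.

\begin{lemma}\label{ver}
Let $(V,p)$ be a bounded solution of (\ref{HJ})--(\ref{BC}) for $\tau\in\R$, with $p\ge1/2$ and $\tilde u(V_x/p)\equiv0$. Then $u=0$, $v=\tilde v(xV_x)$ and $p$, evaluated at $\tau=-t$, form a feedback equilibrium. A solution on $[0,T]$ with the same properties, evaluated at $\tau=T-t$, gives an equilibrium of the game with horizon $T$ and terminal data $(V,p)(0,\cdot)$.
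\end{lemma}
\begin{proof}
After the initial time, $V_x$ and $p_x$ are locally H\"older continuous in $(\tau,x)$. By Schauder's estimates, $V$ and $p$ are $C^{1,2}$ in the interior. The closed loop equation for $\ln x$ has bounded drift and constant diffusion, so it is well posed.

For any control, apply It\^o's formula to $V\exp\{-\int_{t_0}^t(r+\rho)\}$, up to the exit time from $[1/n,x^*-1/n]$, truncated at a finite time. Then let $n\to\infty$ and remove the truncation, using (\ref{BC}) and the boundedness of $V$. The first equation of (\ref{HJ}) shows that the cost is at least $V$, with equality for the stated feedback. The same computation for $p\exp\{-\int_{t_0}^t(r+\lambda+v+\rho)\}$ gives (\ref{price}).
\end{proof}

\section{Time dependent feedback equilibria}
\subsection{Realization of vector fields}
Throughout this section we assume
\begin{equation}\label{ass}
\sigma^2~<~\mu~<~r,\qquad\qquad\theta~\equiv~1.
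\end{equation}
The constants $\lambda\ge0$, $B>0$ and a function $L$ as in {\bf(A3)} are given. For $Z$ in the polydisc $\D^d=\{Z\in\C^d:|Z_j|\le1\}$, we write $R=(|Z_1|^2,\dots,|Z_d|^2)$.

\begin{theorem}\label{main}
Assume (\ref{ass}). Let $d\ge1$, $F\in C^1([0,1]^d;\R^d)$ and $\ve_0>0$. Then there exist frequencies $\omega_j>0$ and real polynomials $\Omega_j$ with the following property. For every small $\delta>0$ one can find $x^*$, $\rho$ and $c$, satisfying {\bf(A2)}--{\bf(A3)} with $0<\vmax\le\delta$, such that:
\begin{itemize}
\item[(i)] The problem (\ref{HJ})--(\ref{BC}) has exactly one steady state $(\bar V,\bar p)$.
\item[(ii)] There is a bi-Lipschitz embedding $\Phi:\D^d\to(\bar V,\bar p)+\cX^2$, with $\Phi(0)=(\bar V,\bar p)$, which maps the solutions of
\begin{equation}\label{ODE}
\frac{dZ_j}{d\tau}~=~\big[i\omega_j+\delta F_j(R)+i\delta\,\Omega_j(R)\big]Z_j+\delta E_j(Z),\qquad j=1,\dots,d,
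\end{equation}
to solutions of (\ref{HJ})--(\ref{BC}). Here $E(0)=0$ and $\Lip E\le\ve_0$. In a neighborhood of $\Phi(\D^d)$ one has $p\ge1/2$ and $\tilde u(V_x/p)\equiv0$.
\item[(iii)] If a compact invariant set $\cA$ in the interior of $\D^d$ is asymptotically stable for (\ref{ODE}), then $\Phi(\cA)$ is asymptotically stable for (\ref{HJ})--(\ref{BC}).
\end{itemize}
\end{theorem}

By Lemma \ref{ver}, every solution of (\ref{ODE}) which stays in $\D^d$ for all $\tau\in\R$ yields an equilibrium of the infinite horizon game. In the next statements, {\it admissible data} are $x^*,\rho,c$ satisfying {\bf(A2)}--{\bf(A3)} for which the steady state is unique. In each case $\vmax$ can be taken arbitrarily small.

\begin{corollary}\label{cyc}
Under (\ref{ass}), there are admissible data with a time periodic equilibrium along which both the bond price and the devaluation rate vary in time. Its orbit is asymptotically stable for (\ref{HJ})--(\ref{BC}). Moreover, for all terminal data in a neighborhood of the steady state, outside a relatively closed nowhere dense set, the solution of (\ref{HJ})--(\ref{BC}) approaches this orbit. For such data, the bond price at $t=0$ in the corresponding equilibrium with horizon $T$ does not converge pointwise as $T\to\infty$.
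\end{corollary}

\begin{corollary}\label{flow}
Assume (\ref{ass}). Let $\Xi$ be a smooth vector field on a closed connected Riemannian manifold $\cM$, and let $\ve_1>0$. Then there are admissible data, a number $\delta>0$, a compact asymptotically stable invariant set $\cA$ of (\ref{HJ})--(\ref{BC}), and a continuous surjection $\Pi:\cA\to\cM$, such that along every orbit in $\cA$
\[
\left|\frac1\delta\,\frac{d\Pi}{d\tau}-\Xi(\Pi)\right|~\le~\ve_1\,.
\]
Every orbit in $\cA$ gives a feedback equilibrium of the infinite horizon game.
\end{corollary}

\begin{corollary}\label{chaos}
Under (\ref{ass}), there are admissible data for which (\ref{HJ})--(\ref{BC}) has a compact asymptotically stable set of feedback equilibria, on which the flow has positive topological entropy.
\end{corollary}

We begin with some normalizations. A change of the unit of time preserves the form of the model and the assumptions, so we take $\sigma^2=2$. The same holds if $V,B,L,c$ are multiplied by a common constant. Hence the value of $B$ may be chosen freely in the construction. Set
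\[
\beta:=\frac{r-\mu+1}{2}>0,\qquad m:=\mu-2=r-2\beta-1>0.
\]
Let $y=\ln(x/x^*)+Y\in\,]-\infty,Y]$, with $Y$ to be chosen. From now on, primes on functions of $y$ denote $y$-derivatives. Introduce
\[
Q:=(r+\lambda)(1-p),\qquad S(Q):=\frac Qp=\frac{(r+\lambda)Q}{r+\lambda-Q}\,.
\]
As long as $V_x\le pL'(0)$, the system (\ref{HJ}) reads
\begin{equation}\label{sys}
\begin{cases}
V_\tau~=~V''+(2\beta+S(Q))V'-c^\circ(V')-rV+\rho\,(B-V),\\[4pt]
Q_\tau~=~Q''+(2\beta+S(Q)-v)Q'-(r+\lambda+\rho+v)Q+(r+\lambda)v,
\end{cases}\qquad v=\tilde v(V').
\end{equation}
Neither $x^*$ nor $L$ appears in (\ref{sys}). We shall choose $x^*$ last.

\subsection{The spectrum of the linearized system}\label{lin}
We first construct an economy without devaluation in which $V'$ has a flat maximum. Fix $\gamma>1$ with $m_\gamma:=r-\gamma^2-2\beta\gamma>0$. Fix a smooth concave function $\Theta$ on $[0,\infty[$ with $\Theta(t)=t$ for $t\le1/2$ and $\Theta(t)=1$ for $t\ge2$. Let $J_1\subset\operatorname{int}J_2$ be compact intervals, chosen below. Let $0\le\chi\le1$ be smooth, equal to $1$ on $J_1$ and supported in $J_2$. For large $\Lambda$, define
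\[
Y:=\Lambda^2,\qquad w(y):=\Theta\big(e^{\gamma(y+\Lambda)}\big)+\frac{\chi(y)}\Lambda,\qquad V_0(y):=\int_{-\infty}^yw,\qquad B:=V_0(Y),
\]
\[
f_0:=rV_0-2\beta V_0'-V_0'',\qquad\rho_0:=\frac{f_0}{B-V_0}\,.
\]
The maximum of $w$ is $\bar\xi:=1+1/\Lambda$. It is attained on $J_1$, while $w\le1$ outside $J_2$. With $t=e^{\gamma(y+\Lambda)}$, outside $J_2$ we have
\[
f_0'=r\Theta(t)-(\gamma^2+2\beta\gamma)\,t\,\dot\Theta(t)-\gamma^2t^2\,\ddot\Theta(t).
\]
On $J_2$ we have $f_0'=r+O(1/\Lambda)$. By concavity, for large $\Lambda$,
\begin{equation}\label{f0}
f_0'\ge m_\gamma w,\qquad f_0\ge m_\gamma V_0\,.
\end{equation}
Thus $\rho_0$ is positive and increasing, and it is comparable to $1/(Y-y)$ near $Y$. On bounded intervals, $\rho_0=O(1/\Lambda)$ and $w\to1$ as $\Lambda\to\infty$.

Let $X=L^2(]-\infty,Y[\,;e^{-2y}dy)$ and
\[
\cL:=\partial^2+2\beta\partial-r-\rho_0\,,\qquad\text{with domain}\quad X^1:=\{f:\ e^{-y}f\in H^2\cap H^1_0\}.
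\]
Conjugation by $e^y$ turns $\cL$ into $\partial^2+(2+2\beta)\partial-m-\rho_0$. By Hardy's inequality, multiplication by $\rho_0$ is bounded from $H^1_0$ to $L^2$. Hence $\cL$ is a lower order perturbation of the Dirichlet Laplacian. It generates an analytic semigroup, and its spectrum lies in $\{\re z\le-m\}$. Its fractional power space of order $7/8$ is $\cX$, and
\begin{equation}\label{emb}
|f(y)|+|f'(y)|~\le~Ce^y\|f\|_{\cX}\,.
\end{equation}
For a bounded, compactly supported function $g\ge0$, consider the operator on $X^2$
\[
A(W,q)~:=~\big(\cL W+wq,\ (\cL-\lambda)q+gW'\big).
\]
It generates an analytic semigroup with the same fractional power spaces. It will be the leading part of the linearization of (\ref{sys}).

For $z\in\mathbb H:=\{\re z\ge-m/2\}$, let $K^\Lambda_z(y,y')$ be the kernel of $\partial\,(z-\cL)^{-1}w\,(z+\lambda-\cL)^{-1}$. When $\rho_0=0$, $w=1$ and the domain is $\R$, the corresponding kernel is $K_z(y-y')$, where
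\begin{equation}\label{K}
K_z(y)=\frac{d}{dy}\big(e^{-\beta y}G(y)\big),\qquad G(y)=\int_0^1\frac{(1+k_t|y|)e^{-k_t|y|}}{4k_t^3}\,dt,\qquad k_t=\sqrt{z+r+\beta^2+t\lambda}\,.
\end{equation}
Indeed, $G$ is the kernel of $(k_0^2-\partial^2)^{-1}(k_1^2-\partial^2)^{-1}=\int_0^1(k_t^2-\partial^2)^{-2}dt$. For $z\in\mathbb H$ we have $\re k_t>\beta+1$. Hence $K_z(y)\to0$ as $|y|+|z|\to\infty$.

\begin{lemma}\label{ker}
The kernel $K_z^\Lambda(y,y')$ is continuous on $\mathbb H\times J_2\times J_2$, holomorphic in $z$, and $O(|z|^{-1/2})$ for large $z$. As $\Lambda\to\infty$, it converges to $K_z(y-y')$ uniformly on this set.
\end{lemma}
\begin{proof}
Let $h\in H_0^1$ solve $zh-h''-(2+2\beta)h'+(m+\rho_0)h=f$, with $z\in\mathbb H$. Testing with $\bar h$ and taking real and imaginary parts, we get
\[
\|h\|_{H^1}^2+|z|\,\|h\|_{L^2}^2~\le~C\,|\langle f,h\rangle|,
\]
with $C$ independent of $z$ and $\Lambda$.

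For the first resolvent, $f$ is a Dirac mass at a point of $J_2$. This gives $\|h\|_{H^1}\le C$ and $\|h\|_{L^2}\le C|z|^{-1/2}$. For the second, $f\in L^2$ and $\|h\|_{H^1}+|z|\,\|h\|_{L^2}\le C\|f\|_{L^2}$. Since $\rho_0\le1$ on $J_2$, the equation then gives $\|h\|_{H^2(J_2)}\le C\|f\|_{L^2}$. This proves the bound, uniformly in $\Lambda$. The regularity follows because Dirac masses depend continuously on their position in $H^{-1}$.

Now let $\Lambda_n\to\infty$, $z_n\to z$ and $y'_n\to y'$. Extend the solutions of the two resolvent equations by zero. Their weak limits in $H^1(\R)$ solve the equations with $\rho_0=0$ and $w=1$, which have unique solutions in $H^1(\R)$. By the $H^2(J_2)$ bound, the second solution converges in $C^1(J_2)$. Together with the uniform decay in $z$, this yields uniform convergence.
\end{proof}

We use Fredholm's classical theory \cite{Sm}. Let $K$ be a continuous kernel and $\fm$ a finite measure on a compact interval. Set $T\eta=\int K(\cdot,y')\eta(y')\,d\fm(y')$ and
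\[
D~=~\sum_{n\ge0}\frac{(-1)^n}{n!}\int\det\big[K(y_i,y_j)\big]_{i,j=1}^n\,d\fm(y_1)\cdots d\fm(y_n).
\]
The first minor $D(y,y')$ is the same series, with each matrix bordered by a row $y$ and a column $y'$. The operator $I-T$ is invertible if and only if $D\ne0$. In that case $D(\cdot,y')/D=(I-T)^{-1}K(\cdot,y')$. If $K$ depends holomorphically on $z$ and $z_0$ is a simple zero of $D$, then
\begin{equation}\label{res}
\operatorname*{Res}_{z=z_0}\frac{D(y,y')}{D}~=~\varphi(y)\psi(y'),
\end{equation}
where $\varphi,\psi$ are nonzero continuous solutions of the homogeneous equation and of its transpose. By Hadamard's inequality, $D$ and $D(\cdot,\cdot)$ are continuous under uniform convergence of kernels and weak convergence of measures. This holds uniformly over compact families of kernels.

Our kernels will be $K_z$ or $K^\Lambda_z$, and our measures will depend affinely on a parameter $a\in\C^d$. We call the determinant $D(z,a)$ {\it critical} at $a^0\in\,]0,\infty[^d$ if two conditions hold:
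\begin{itemize}
\item the zeros of $D(\cdot,a^0)$ in $\{\re z\ge0\}$ are $2d$ distinct simple zeros $\pm i\omega_j$, with $\omega_j>0$;
\item the continuations $z_j(a)$ of $i\omega_j$, for real $a$, satisfy $\det(\partial\re z_j/\partial a_k)\ne0$ at $a^0$.
\end{itemize}
We shall use three times the following persistence property.
\begin{itemize}
\item[{\bf(P)}] {\it Let $D$ be critical at $a^0$. Let $D_n\to D$ uniformly for $z\in\mathbb H$ and $a$ in a complex neighborhood of $a^0$. Then, for large $n$, $D_n$ is critical at some $a^n\to a^0$, and the frequencies converge.}
\end{itemize}
Indeed, $D\to1$ as $|z|\to\infty$, and all the determinants are real for real $(z,a)$. By Hurwitz's theorem, the only zeros of $D_n$ which can lie in $\{\re z\ge0\}$ are simple zeros $z_j^n(a)$ and their conjugates. These converge to $z_j(a)$ in $C^1$, so the inverse function theorem gives $a^n$.

\begin{lemma}\label{cell}
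Let $D_h(z,a)$ be the determinant of $K_z$ for the measure $4ah^{-2}(\delta_0+\delta_h)$. For all small $h>0$, it is critical (with $d=1$) at some $a(h)>0$. The frequency satisfies $h^2\omega(h)\to\pi^2/8$ as $h\to0$.
\end{lemma}
\begin{proof}
{\bf1.} Put $g=4a/h^2$. Since $G$ is even,
\begin{equation}\label{Dh}
D_h~=~1+2g\beta G(0)+g^2\beta^2\big(G(0)^2-G(h)^2\big)+g^2G'(h)^2,\qquad G'(y)=-y\int_0^1\frac{e^{-k_t|y|}}{4k_t}\,dt.
\end{equation}
Let $\varpi=h\sqrt z$, with $z$ large and $|\arg z|\le2\pi/3$. Then $k_t=\sqrt z+O(|z|^{-1/2})$, $G=O(|z|^{-3/2})$, and $G(0)-G(h)=O(h^2|z|^{-1/2})$. Therefore, uniformly for $h\le1$ and bounded $a$,
\begin{equation}\label{high}
\varpi^2D_h~=~\varpi^2+a^2e^{-2\varpi}+O(|z|^{-1/2}).
\end{equation}

{\bf2.} The leading term vanishes when $\varpi e^\varpi=\pm ia$. Set $\varpi_0=\frac\pi4(1+i)$ and $a_0=|\varpi_0|e^{\pi/4}$. For $a=a_0$, the point $\varpi_0$ is a simple root. We claim that $\varpi_0$ and $\bar\varpi_0$ are the only roots with $|\arg\varpi|\le\pi/4$. If $\im\varpi\ge0$, a root satisfies $\arg\varpi+\im\varpi\ge\pi/2$. Hence $\re\varpi\ge\im\varpi\ge\pi/4$. It follows that $|\varpi e^\varpi|\ge a_0$, with equality only at $\varpi_0$.

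Along the root through $\varpi_0$,
\[
\frac{d}{da}\re\varpi^2\,\Big|_{a=a_0}~=~\re\frac{2\varpi_0^2}{a_0(1+\varpi_0)}~>~0.
\]
By (\ref{high}), for small $h$ there is $a(h)\to a_0$ for which $D_h$ has a simple zero $i\omega(h)$, with $h^2\omega(h)\to\pi^2/8$. This zero crosses the imaginary axis transversally as $a$ varies.

{\bf3.} Suppose that, along a sequence $h\to0$, $D_h(\cdot,a(h))$ has a zero $z_h\ne\pm i\omega(h)$ with $\re z_h\ge0$. If $|z_h|\to\infty$, then (\ref{high}) shows that $h\sqrt{z_h}$ is bounded and accumulates only at $\varpi_0,\bar\varpi_0$. This contradicts the simplicity of these roots. Otherwise we may assume $z_h\to z$. We have
\[
G(0)=\frac1{2k_0k_1(k_0+k_1)}\,,\qquad G''(0)=-\frac1{2(k_0+k_1)}\,.
\]
Taylor expansion of (\ref{Dh}) gives
\[
\frac{h^2(k_0+k_1)^2}{4a(h)^2}\,D_h(z_h,a(h))~\longrightarrow~1+\frac{\beta}{a_0}\left(\frac1{k_0}+\frac1{k_1}\right)+\frac{\beta^2}{k_0k_1}\,.
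\]
Since $|\arg k_t|<\pi/4$, the limit has real part at least $1$. This is again a contradiction.
\end{proof}

\begin{proposition}\label{spec}
Let $d\ge1$ and $M\ge0$ be integers. There exist compact intervals $J\subset\operatorname{int}J_1\subset J_1\subset\operatorname{int}J_2$, disjoint intervals $I_1,\dots,I_N\subset\operatorname{int}J$ of positive length, and numbers $0<s_0<s_1<\dots<s_N<\bar s$ with the following property. For all large $\Lambda$ there is a smooth function $\zeta\le\bar s$, supported in $J_1$ and with zero integral, such that:
\begin{itemize}
\item[(a)] $\zeta>s_0$ in the interior of $J$, and $\zeta<s_0$ outside $J$. For $l\ge1$, the set $\{\zeta=s_l\}$ is the union of $I_l$ and a finite set.
\item[(b)] For $g=\zeta\,{\bf 1}_J$, the spectrum of $A$ consists of $2d$ algebraically simple eigenvalues $\pm i\omega_j$ and of a subset of $\{\re z\le-2\varsigma\}$, for some $\varsigma>0$. Moreover $n\cdot\omega\ne0$ for all $n\in\mathbb Z^d$ with $0<\sum|n_j|\le2M+2$.
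\item[(c)] There are eigenvectors $\mathbf e_j=(W_j,q_j)$ for $i\omega_j$, and continuous functions $\psi_j$ on $J$, such that the spectral projection for $i\omega_j$ maps $(0,f)$ to $(\int\psi_jf\,dy)\,\mathbf e_j$ whenever $f$ is supported in $J$. Set
\[
\varphi_j:=W_j',\qquad\Psi_{j\alpha}:=\varphi_j\psi_j\prod_{k=1}^d|\varphi_k|^{2\alpha_k}\qquad(\alpha\in\mathbb N^d).
\]
For each $n\le M$, the vectors $\big(\int_{I_l}\re\Psi_{j\alpha}\,dy\big)_{l=1}^N\in\R^N$, with $1\le j\le d$ and $|\alpha|=n$, are linearly independent.
\end{itemize}
\end{proposition}
\begin{proof}
{\bf1.} By Lemma \ref{cell}, we can choose $h_1,\dots,h_d\le1$ so that the numbers $\kappa_j=\sqrt{\omega_j/2}$ satisfy
\begin{equation}\label{lac}
\kappa_1>4M+4,\qquad\kappa_{j+1}>(4M+4)\kappa_j,\qquad\max_{0\le t\le1}\big|k_t(i\omega_j)-(1+i)\kappa_j\big|<1.
\end{equation}
These are open conditions, and they imply the non-resonance in (b). Consider the measure
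\[
\fm_a~=~\sum_{j=1}^d\frac{4a_j}{h_j^2}\big(\delta_{j\Delta}+\delta_{j\Delta+h_j}\big).
\]
As $\Delta\to\infty$, the determinant of $K_z$ for $\fm_a$ converges to $\prod_jD_{h_j}(z,a_j)$, uniformly for $z\in\mathbb H$ and bounded $a$. The product is critical at $(a(h_j))_j$. By {\bf(P)}, we can fix $\Delta>1$ so that the determinant is critical at some $a$, and (\ref{lac}) still holds.

{\bf2.} For this measure, let $\varphi_j,\psi_j$ be given by (\ref{res}) at $z=i\omega_j$, and define $\Psi_{j\alpha}$ from them. We claim that, for each $n\le M$, the functions $\re\Psi_{j\alpha}$ with $|\alpha|=n$ are linearly independent on $]-\infty,0[$.

Denote the atoms by $b_1<b_2<\dots<b_{2d}$. Then
\[
\varphi_j(y)=\sum_l\fm_a(\{b_l\})\,\varphi_j(b_l)\,K_{i\omega_j}(y-b_l),
\]
and $K_z$ is analytic away from $0$. Suppose that $\varphi_j$ vanishes for $y<0$. By analyticity and continuity, $\varphi_j(b_1)=0$, so the first term of the sum drops out. Repeating the argument gives $\varphi_j\equiv0$, which is false. In the same way, $\psi_j$ does not vanish identically for $y<0$.

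By (\ref{K}), on this half line $\varphi_j$ is an exponential polynomial with exponents in $\{k_0-\beta,k_1-\beta\}$. Likewise $\psi_j$ has exponents in $\{k_0+\beta,k_1+\beta\}$. Here $k_0,k_1$ are evaluated at $i\omega_j$. Hence $\Psi_{j\alpha}$ and its conjugate are nonzero exponential polynomials. Their exponents lie within distance $2M+2$ of
\[
2\kappa_j+2\alpha\cdot\kappa-2n\beta\pm2i\kappa_j\,,
\]
with the sign $+$ for $\Psi_{j\alpha}$ and $-$ for its conjugate. By (\ref{lac}), these centers, for distinct $(j,\alpha,\pm)$ with $|\alpha|=n$, are more than $4M+4$ apart. The sets of exponents are therefore disjoint, which proves the claim.

Consequently there are points $y_1<\dots<y_N<0$ such that, for each $n\le M$, the vectors $(\re\Psi_{j\alpha}(y_l))_l$ with $|\alpha|=n$ are independent.

{\bf3.} Let $J=[y_1-1,\,d\Delta+4]$, and fix $J_1,J_2$ as in the statement. For small $\nu>0$, put $s_0=\nu$ and $I_l=[y_l-\nu,y_l+\nu]$. Choose a smooth function $0\le\zeta_\nu\le2\nu$, supported in $J_1$, such that:
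\begin{itemize}
\item $\zeta_\nu=\nu$ at the endpoints of $J$, and $\zeta_\nu<\nu$ outside $J$;
\item on $[y_1-1,d\Delta+2]$, it equals a constant $s_l$ on each $I_l$ and is strictly increasing elsewhere;
\item on $[d\Delta+2,d\Delta+4]$, it is strictly decreasing.
\end{itemize}
Add to $\zeta_\nu$ a nonnegative mollification of $\fm_a$ at scale $\nu$, which is supported in $]0,d\Delta+2[$. Then subtract a nonnegative bump supported in $J_1\setminus J$, so that the total integral is zero. The resulting function $\zeta$ satisfies (a).

The measure $\zeta{\bf 1}_J\,dy$ is affine in $a$, and it converges weakly to $\fm_a$ as $\nu\to0$. By {\bf(P)}, for small $\nu$ the determinant of $K_z$ for this measure is critical at a nearby value of $a$. The residues (\ref{res}) converge uniformly. After rescaling $\varphi_j$ and $\psi_j$ by reciprocal constants, these functions converge uniformly as well. Hence the independence in (c) holds for small $\nu$. Fix such a $\nu$, and let $\bar s$ be a strict upper bound for $\zeta$ when $a$ is near its critical value.

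By Lemma \ref{ker} and {\bf(P)}, the same conclusions hold for the kernel $K^\Lambda_z$ when $\Lambda$ is large, after one more small change of $a$.

{\bf4.} Let $z\in\mathbb H$. The equation $(z-A)(W,q)=(f_1,f_2)$ is equivalent to an equation for $\eta=W'|_J$, namely
\[
\eta-\int_JK_z^\Lambda(\cdot,y')\,g(y')\,\eta(y')\,dy'~=~\partial(z-\cL)^{-1}\big[f_1+w(z+\lambda-\cL)^{-1}f_2\big].
\]
One recovers $q=(z+\lambda-\cL)^{-1}(g\eta+f_2)$ and $W=(z-\cL)^{-1}(wq+f_1)$. Thus the spectrum of $A$ in $\mathbb H$ is contained in the finite set of zeros of $D$. At $\pm i\omega_j$, the resolvent has at most a simple pole, with residue of rank at most one. If $f_1=0$ and $f_2$ is supported in $J$, then $\eta=D^{-1}\int D(\cdot,y')f_2(y')\,dy'$. By (\ref{res}), the residue is nonzero and has the form stated in (c). This proves (b) and (c).
\end{proof}

By Lemma \ref{ker}, we can now fix $\Lambda$ so large that Proposition \ref{spec} applies and
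\begin{equation}\label{close}
|J_2|\cdot\max_{J_2\times J_2}\big|K_0^\Lambda(y,y')-K_0(y-y')\big|~\le~\frac1{2(\bar s+2)}\,.
\end{equation}
In what follows, constants may depend on $\Lambda$ and $\zeta$, but not on $\delta$, $\ve$ or $x^*$.

\subsection{Existence and uniqueness of the steady state}\label{steady}
We now define the devaluation cost. Let $\Gamma$ be a continuous function, zero for $s\le s_0$ and smooth on $[s_0,\infty[$, whose derivative satisfies
\[
\dot\Gamma(s)=s\quad\text{on }[s_0,\bar s+1],\qquad0<\dot\Gamma\le\bar s+1\quad\text{on }[s_0,\infty[,\qquad\dot\Gamma(s)=s^{-2}\quad\text{for large }s.
\]
Let $P_1,\dots,P_N\in C_c^\infty(\R)$ vanish at $0$. They will be chosen in Section \ref{proof}. For small $\delta,\ve>0$, set
\begin{equation}\label{vdef}
\Gamma_\ve(s):=\Gamma(s)+\delta\ve\sum_{l=1}^NP_l\left(\frac{s-s_l}\ve\right),\qquad\tilde v(\xi):=\frac{\ve}{r+\lambda}\,\Gamma_\ve\left(\frac{\xi-\bar\xi}\ve\right).
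\end{equation}
The terms of the sum have disjoint supports in $]s_0,\bar s[$. Hence $0<\dot\Gamma_\ve\le\bar s+2$ on $[s_0,\infty[$. Thus $\tilde v$ is a diffeomorphism from $[\bar\xi+\ve s_0,\infty[$ onto $[0,\vmax[$, where
\[
\vmax=\frac{\ve\,\Gamma(\infty)}{r+\lambda}=O(\ve).
\]
Let $c$ be the primitive of the inverse map, with $c(0)=0$. Its derivative is positive, and its second derivative is at least $(r+\lambda)/(\bar s+2)$. Moreover $c(\vmax-)=\int\xi\,d\tilde v(\xi)=+\infty$. So $c$ satisfies {\bf(A3)}, and $(c^\circ)'=\tilde v$.

\begin{lemma}\label{exist}
For small $\ve$, there is a function $\rho$ satisfying {\bf(A2)} and $|\rho-\rho_0|\le C\ve\rho_0$ for which (\ref{sys}) has a stationary solution with
\[
\bar V=V_0+\ve\int_{-\infty}^y\zeta,\qquad\|\bar Q\|_{X^1}\le C\ve.
\]
\end{lemma}
\begin{proof}
Note that $\bar V'>0$, that $\bar V=V_0$ outside $J_1$, and that $\bar v:=\tilde v(\bar V')=\ve\Gamma_\ve(\zeta)/(r+\lambda)$. For small $Q\in X^1$, the first stationary equation of (\ref{sys}) holds if $\rho$ equals
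\[
\rho[Q]:=\frac{f[Q]}{B-\bar V}\,,\qquad f[Q]:=r\bar V-\bar V''-(2\beta+S(Q))\bar V'+c^\circ(\bar V').
\]
By (\ref{emb}) and the bound $|w'|\le Cw$,
\begin{equation}\label{fQ}
\big|f[Q]-f_0\big|+\big|f[Q]'-f_0'\big|~\le~C\big(\ve+\|Q\|_{X^1}\big)\,w.
\end{equation}
By (\ref{f0}), $w\le CV_0\le Cf_0$. Therefore
\[
|\rho[Q]-\rho_0|\le C(\ve+\|Q\|_{X^1})\rho_0\,,\qquad|\rho[Q_1]-\rho[Q_2]|\le C\|Q_1-Q_2\|_{X^1}\,\rho_0\,.
\]
The second stationary equation reads
\[
Q~=~(\lambda-\cL)^{-1}\Big[(r+\lambda)\bar v+(S(Q)-\bar v)Q'-\big(\bar v+\rho[Q]-\rho_0\big)Q\Big].
\]
The right hand side is a contraction on a ball of radius $C\ve$ in $X^1$. Let $\bar Q$ be its fixed point and set $\rho=\rho[\bar Q]$.

By (\ref{f0}) and (\ref{fQ}), $f[\bar Q]$ is $C^1$, positive and increasing. Hence $\rho$ is $C^1$ and increasing, and it tends to $+\infty$ at $Y$. As $y\to-\infty$, both $\rho$ and $\rho'$ are $O(e^{\gamma y})$. Since $\gamma>1$, $\rho$ is a $C^1$ function of $x$ up to $x=0$, where it vanishes.
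\end{proof}

Subtracting the stationary equations, we rewrite (\ref{sys}) as
\begin{equation}\label{diff}
\begin{cases}
(V-\bar V)_\tau~=~\cL(V-\bar V)+w(Q-\bar Q)+\mathcal N_1(V,Q)-\mathcal N_1(\bar V,\bar Q),\\[4pt]
(Q-\bar Q)_\tau~=~(\cL-\lambda)(Q-\bar Q)+(r+\lambda)(v-\bar v)+\mathcal N_2(V,Q)-\mathcal N_2(\bar V,\bar Q),
\end{cases}
\end{equation}
where
\[
\mathcal N_1=S(Q)V'-wQ-c^\circ(V')-(\rho-\rho_0)(V-\bar V),\qquad\mathcal N_2=(S(Q)-v)Q'-(v+\rho-\rho_0)Q.
\]
We have $S(Q)=Q+O(Q^2)$, $\Lip c^\circ\le\vmax=O(\ve)$ and $\Lip\tilde v\le C$. By (\ref{emb}) and Hardy's inequality, it follows that
\begin{equation}\label{LipN}
\Lip\big(\mathcal N_i:\cX^2\to X\big)=O(\ve)\quad\text{on every set}\quad\|V-V_0\|_\cX+\|Q\|_\cX\le C\ve.
\end{equation}
On such a set, $p\ge1/2$ and $|V'|\le Ce^y$. Since $x=x^*e^{y-Y}$, we obtain
\begin{equation}\label{nou}
|V_x|/p~\le~Ce^Y/x^*~<~L'(0)\qquad\text{if $x^*$ is large}.
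\end{equation}
There the systems (\ref{sys}) and (\ref{HJ}) coincide. In particular, $(\bar V,\bar Q)$ is a steady state.

\begin{lemma}\label{uniq}
If $\ve$ is small and $x^*$ is large, then (\ref{HJ})--(\ref{BC}) has no other steady state.
\end{lemma}
\begin{proof}
{\bf1.} Let $(V,p)$ be any steady state. Examining an interior maximum or minimum of $p$, we find $\frac{r+\lambda}{r+\lambda+\vmax}\le p\le1$. Hence $0\le Q\le C\ve$.

With this $Q$ fixed, we look for a solution $V_0+U$ of the first stationary equation of (\ref{sys}). This amounts to
\[
U~=~(-\cL)^{-1}\Big[S(Q)(w+U')-c^\circ(w+U')+(\rho-\rho_0)(B-V_0-U)\Big].
\]
Since $w,f_0\in X$, the right hand side is a contraction on $X^1$, and its fixed point satisfies $\|U\|_{X^1}\le C\ve$. By (\ref{nou}), $V_0+U$ also solves the first stationary equation of (\ref{HJ}). It has the same boundary values as $V$. At an interior extremum of their difference, the two Hamiltonians agree. Since $r+\rho>0$, the maximum principle gives $V=V_0+U$.

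In particular $\tilde u=0$. Moreover, $v=\tilde v(V')$ vanishes outside $J_2$, where $V'\le1+C\ve<\bar\xi$. Now freeze the coefficient $S(Q)$ in the second stationary equation of (\ref{sys}). The resulting linear equation has a solution in $X^1$ of norm $O(\ve)$, given by a Neumann series. By the maximum principle, this solution is $Q$.

{\bf2.} Set $W=V-\bar V$, $q=Q-\bar Q$ and $f=(r+\lambda)(v-\bar v)$. The function $f$ is supported in $J_2$. By (\ref{diff}) and (\ref{LipN}),
\[
-\cL W=wq+e_1,\qquad(\lambda-\cL)q=f+e_2,\qquad\|e_i\|_X\le C\ve\big(\|W\|_{X^1}+\|q\|_{X^1}\big).
\]
Hence $\|W\|_{X^1}+\|q\|_{X^1}\le C\|f\|_{L^2}$, and on $J_2$
\[
W'~=~\int_{J_2}K_0^\Lambda(\cdot,y')f(y')\,dy'+O\big(\ve\|f\|_{L^2}\big).
\]
The Fourier symbol of convolution with $K_0$ is $ik/\big[(r+k^2-2i\beta k)(r+\lambda+k^2-2i\beta k)\big]$. Its real part is
\[
-\frac{2\beta k^2(2r+\lambda+2k^2)}{|r+k^2-2i\beta k|^2\,|r+\lambda+k^2-2i\beta k|^2}~\le~0.
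\]
On the other hand, $(r+\lambda)\tilde v$ is non-decreasing, with Lipschitz constant at most $\bar s+2$. Therefore $fW'\ge f^2/(\bar s+2)$. Using (\ref{close}), we conclude that
\[
\frac{\|f\|^2_{L^2}}{\bar s+2}~\le~\int fW'\,dy~\le~\left(\frac1{2(\bar s+2)}+C\ve\right)\|f\|^2_{L^2}\,.
\]
For small $\ve$ this gives $f=0$, and then $W=q=0$.
\end{proof}

\subsection{Reduction to the center manifold}\label{proof}
Let $\mathbf P$ be the spectral projection of $A$ for the eigenvalues $\pm i\omega_j$. We use the following standard result, see \cite[Section 6.1]{He} and \cite{CLL}.

\begin{lemma}\label{cm}
Let $A$ be as in Proposition \ref{spec}. There are constants $\ell_0,C>0$ with the following property. Let $\mathcal F:\cX^2\to X^2$ be bounded, with $\mathcal F(0)=0$ and $\Lip\mathcal F\le\ell\le\ell_0$. Then $U_\tau=AU+\mathcal F(U)$ has an invariant manifold which is the graph of a map $\mathfrak h:\mathbf PX^2\to(I-\mathbf P)\cX^2$, with $\mathfrak h(0)=0$ and $\Lip\mathfrak h\le C\ell$. For every solution $U$ there is a solution $\widetilde U$ on this manifold such that
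\begin{equation}\label{track}
\|U(\tau)-\widetilde U(\tau)\|_{\cX^2}~\le~Ce^{-\varsigma\tau}\operatorname{dist}\big(U(0),\operatorname{graph}\mathfrak h\big),\qquad\tau\ge0.
\end{equation}
\end{lemma}

\begin{proof}[{\bf Proof of Theorem \ref{main}}]
The parameters are chosen in the order $M$, $\Lambda$, $P_l$, $\delta$, $\ve$, $x^*$.

\smallskip\noindent
{\bf Step 1.} Choose polynomials $\widetilde F_j(R)=\sum_{|\alpha|\le M}F_{j\alpha}R^\alpha$ so close to $F_j$ in $C^1$ that the map $Z\mapsto\big(Z_j(\widetilde F_j-F_j)(R)\big)_j$ has Lipschitz constant at most $\ve_0/2$ on $\D^d$. Apply Section \ref{lin} with these $d$ and $M$. Set
\[
n_{j\alpha}~:=~\frac{(2|\alpha|+1)!}{(\alpha_j+1)\prod_k(\alpha_k!)^2}\,.
\]
By Proposition \ref{spec} (c), there are real numbers $c_{l,n}$ such that
\begin{equation}\label{coef}
n_{j\alpha}\sum_{l=1}^Nc_{l,|\alpha|}\int_{I_l}\re\Psi_{j\alpha}\,dy~=~F_{j\alpha}\qquad\text{for all }j\text{ and }|\alpha|\le M.
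\end{equation}
Let $\Omega_j$ be the polynomial whose coefficients are given by the left hand side with $\im\Psi_{j\alpha}$ in place of $\re\Psi_{j\alpha}$.

For $z\in\C^d$, write $U_z=2\re\sum_jz_j\mathbf e_j$ and $\eta_z=2\re\sum_jz_j\varphi_j$. Fix $\varrho$ such that $\|U_z\|_{\cX^2}\le\varrho/2$ when $\max|z_j|\le2$. Choose $P_l\in C_c^\infty(\R)$ with
\[
P_l(\eta)~=~\sum_{n=0}^Mc_{l,n}\,\eta^{2n+1}
\]
on an interval containing all the values of $\eta_z$ on $J$ for these $z$. Define $c$ and $\rho$ as in Section \ref{steady}. Lemmas \ref{exist} and \ref{uniq} give (i), provided that $\ve$ is small and $x^*$ is large.

\smallskip\noindent
{\bf Step 2.} Write $(V,Q)=(\bar V,\bar Q)+\ve^2U$, with $U=(W,q)$ and $\|U\|_{\cX^2}\le2\varrho$. By (\ref{nou}), the system (\ref{HJ}) coincides with (\ref{diff}) on this ball. By (\ref{vdef}),
\[
\frac{(r+\lambda)(v-\bar v)}{\ve^2}~=~\frac{\Gamma_\ve(\zeta+\ve W')-\Gamma_\ve(\zeta)}\ve\,.
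\]
On $J_1$ this follows from $w=\bar\xi$. Outside $J_1$ both sides vanish, because $\zeta=0$, $w\le\bar\xi$ and $\ve W'<s_0$. The derivative of the right hand side with respect to $\eta=W'$ is
\[
\dot\Gamma(\zeta+\ve\eta)+\delta\sum_l\dot P_l\left(\frac{\zeta-s_l}\ve+\eta\right).
\]
For bounded $\eta$ and small $\ve$, this expression is uniformly bounded and supported in $J_1$. By Proposition \ref{spec} (a), for all but finitely many $y$ it converges as $\ve\to0$ to
\[
g(y)+\delta\sum_l{\bf1}_{I_l}(y)\,\dot P_l(\eta),
\]
uniformly for bounded $\eta$. By dominated convergence, the supremum over bounded $\eta$ of the difference tends to $0$ in $L^2(J_1)$. Together with (\ref{emb}) and (\ref{LipN}), this shows that
\begin{equation}\label{Ueq}
U_\tau~=~AU+\delta\,\mathcal P(U)+\mathcal R_\ve(U),\qquad\mathcal P(W,q):=\Big(0,\ \sum_l{\bf1}_{I_l}P_l(W')\Big).
\end{equation}
Here $\mathcal R_\ve(0)=0$, and the Lipschitz constant of $\mathcal R_\ve$ on the ball, as a map from $\cX^2$ to $X^2$, tends to $0$ with $\ve$. Given $\delta$, we fix $\ve$ so small that this constant is at most $\delta^2$ and that $\vmax\le\delta$. We then fix $x^*$ large.

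\smallskip\noindent
{\bf Step 3.} Multiply the last two terms of (\ref{Ueq}) by a Lipschitz function of $\|U\|_{\cX^2}$ equal to $1$ on $[0,\varrho]$ and to $0$ on $[2\varrho,\infty[$. For small $\delta$, Lemma \ref{cm} applies with $\ell=C\delta$. When $\max|z_j|\le2$, the point $U_z+\mathfrak h(U_z)$ has norm at most $3\varrho/4$, so the cut-off is inactive near it.

The map $\mathcal P$ has bounded first and second derivatives. Hence $z\mapsto\mathcal P(U_z+\mathfrak h(U_z))-\mathcal P(U_z)$ has Lipschitz constant $O(\delta)$. By Proposition \ref{spec} (c), the flow on the manifold is
\begin{equation}\label{red}
\frac{dz_j}{d\tau}~=~i\omega_jz_j+\delta\sum_{l,n}c_{l,n}\int_{I_l}\psi_j\,\eta_z^{2n+1}\,dy+\delta^2\widetilde E_j(z),\qquad\widetilde E(0)=0,\quad\Lip\widetilde E\le C.
\end{equation}

The sum is a polynomial in $(z,\bar z)$ of degree at most $2M+1$. Suppose it contains a term $b\,z^\alpha\bar z^{\alpha'}$ with $(\alpha-\alpha')\cdot\omega\ne\omega_j$. This term is removed, up to order $\delta^2$, by the substitution
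\[
z_j~=~Z_j+\frac{\delta\,b\,Z^\alpha\bar Z^{\alpha'}}{i\big((\alpha-\alpha')\cdot\omega-\omega_j\big)}\,.
\]
Let $z=Z+\delta\,\mathbf S(Z)$ be the sum of all these corrections. For small $\delta$, it is a diffeomorphism from a neighborhood of $\D^d$ onto its image, and it fixes $0$.

By Proposition \ref{spec} (b), the remaining monomials in the $j$-th equation are those of the form $Z_jR^\alpha$. The coefficient of $z_j\prod_k|z_k|^{2\alpha_k}$ in $\psi_j\eta_z^{2|\alpha|+1}$ is $n_{j\alpha}\Psi_{j\alpha}$. Hence (\ref{coef}) turns (\ref{red}) into
\[
\frac{dZ_j}{d\tau}~=~\big[i\omega_j+\delta\widetilde F_j(R)+i\delta\,\Omega_j(R)\big]Z_j+\delta^2\widehat E_j(Z),\qquad\widehat E(0)=0,\quad\Lip\widehat E\le C.
\]
For small $\delta$, this is (\ref{ODE}) with $\Lip E\le\ve_0$. In the variables $(V,Q)$, define
\begin{equation}\label{Phi}
\Phi(Z)~:=~(\bar V,\bar Q)+\ve^2\big(U_z+\mathfrak h(U_z)\big),\qquad z=Z+\delta\,\mathbf S(Z).
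\end{equation}
Recalling (\ref{nou}), we obtain (ii).

\smallskip\noindent
{\bf Step 4.} Let $\cA$ be as in (iii), and consider a solution of the truncated equation starting close to $\Phi(\cA)$. By (\ref{track}), it stays close to a solution on the manifold which also starts close to $\Phi(\cA)$, and their distance tends to zero. The latter solution stays near $\Phi(\cA)$ and converges to this set. The cut-off is thus never active, so the first solution solves (\ref{HJ})--(\ref{BC}). This proves (iii).
\end{proof}

\subsection{Behavior of the equilibria for long horizons}
\begin{proof}[{\bf Proof of Corollary \ref{cyc}}]
{\bf1.} Take $d=1$, $F(R)=1-2R$, $\ve_0=1/10$, and $\delta$ small. For $Z\ne0$, (\ref{ODE}) gives
\[
\left|\frac{d}{d\tau}\ln|Z|-\delta(1-2R)\right|\le\frac\delta{10}\,,\qquad\frac d{d\tau}\arg Z=\omega_1+O(\delta)>0.
\]
Hence the disc $\{|Z|\le0.9\}$ is positively invariant. Every nonzero orbit has its limit set in the annulus $\{|1-2R|\le1/10\}$, which contains no rest point. By the Poincar\'e-Bendixson theorem, this limit set is a periodic orbit around the origin.

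The vector field is Lipschitz. Almost everywhere in the annulus, its divergence is at most $\delta(2-8R+2\ve_0)<0$. Two periodic orbits would bound an invariant region of decreasing area, which is impossible. So the periodic orbit is unique and attracts all nonzero orbits. It is asymptotically stable because the return map to a ray is monotone. By Theorem \ref{main} and Lemma \ref{ver}, its image is an asymptotically stable periodic equilibrium.

{\bf2.} By (\ref{Phi}), along this orbit
\[
Q=\bar Q+\ve^2\big(2\re(Zq_1)+O(\delta)\big),\qquad V'=\bar V'+\ve^2\big(2\re(Z\varphi_1)+O(\delta)\big).
\]
Since $i\omega_1$ is an eigenvalue of neither $\cL$ nor $\cL-\lambda$, we have $q_1\not\equiv0$, and $\varphi_1(y)\ne0$ at some interior point $y$ of $J$. At this point, $\tilde v$ is strictly increasing near $\bar V'(y)$. As $Z$ winds around the origin with $|Z|\ge1/2$, both $p$ and $v$ vary in time, provided that $\delta$ is small.

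{\bf3.} Let $U(0)$ be close to $0$, and let $\widetilde U$ be as in (\ref{track}). Then $\widetilde U$ stays over the disc $\{|Z|\le0.9\}$, and the cut-off is never active. If $\widetilde U\not\equiv0$, the limit set of $U$ is the whole periodic orbit. In that case $p(T,x)$ has no limit as $T\to\infty$ for some $x$. By Lemma \ref{ver}, $p(T,\cdot)$ is the bond price at $t=0$ in the game with horizon $T$.

Since the basin of the periodic orbit is open, the remaining data form a relatively closed set. They satisfy $\|U(\tau)\|_{\cX^2}=O(e^{-\varsigma\tau})$. Let $U_1,U_2$ be two such solutions with $U_1(0)-U_2(0)\in\mathbf PX^2$, and set
\[
\mathcal E~:=~\sup_{\tau\ge0}\,e^{\varsigma\tau}\|U_1(\tau)-U_2(\tau)\|_{\cX^2}~<~\infty.
\]
Apply Duhamel's formula to $\mathbf P(U_1-U_2)$ on $[\tau,\infty[$ and to $(I-\mathbf P)(U_1-U_2)$ on $[0,\tau]$. This gives $\mathcal E\le C\delta\mathcal E$, so that $U_1=U_2$. The exceptional set thus meets each translate of the plane $\mathbf PX^2$ in at most one point, and it is nowhere dense.
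\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{flow}}]
Embed $\cM$ in $]1/4,3/4[^d$ for some $d$. Let $\mathcal O$ be a thin closed tubular neighborhood of $\cM$ in this cube, with projection $\operatorname{pr}$. Lift $\Xi$ horizontally with respect to the normal connection, and add the inward radial field. This gives a smooth field $\widetilde\Xi$ near $\mathcal O$ which projects onto $\Xi$ and points strictly inward on $\partial\mathcal O$.

Choose $F$ with $2R_jF_j(R)=\widetilde\Xi_j(R)$ on $\mathcal O$. While $R\in\mathcal O$, the system (\ref{ODE}) gives
\[
\frac1\delta\,\frac{dR}{d\tau}~=~\widetilde\Xi(R)+O(\ve_0).
\]
For small $\ve_0$, its flow $\phi_\tau$ maps the compact set $\widehat{\mathcal O}=\{Z:R\in\mathcal O\}$ into its interior for $\tau>0$. Hence $\cA_0=\bigcap_{\tau>0}\phi_\tau(\widehat{\mathcal O})$ is compact, invariant and asymptotically stable. For small $\ve_0$, the map $\Pi_0(Z)=\operatorname{pr}(R)$ satisfies the required inequality on $\widehat{\mathcal O}$.

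For each $\tau>0$, the map $R\mapsto\Pi_0\big(\phi_\tau(\sqrt{R_1},\dots,\sqrt{R_d})\big)$ from $\cM$ to itself is homotopic to the identity. It is therefore onto. By compactness, $\Pi_0(\cA_0)=\cM$. We conclude by taking $\cA=\Phi(\cA_0)$ and $\Pi=\Pi_0\circ\Phi^{-1}$, and by applying Theorem \ref{main} and Lemma \ref{ver}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{chaos}}]
Take Smale's diffeomorphism of the sphere $S^3$ which maps a solid torus $\Sigma$ into its interior and doubles its angular coordinate \cite{Sma}. Apply the previous construction to its suspension flow, with $\ve_1$ small. The first return map $\mathfrak r$ to $\Pi_0^{-1}(S^3)$ is continuous, and the return times are bounded above and away from zero. It maps $\widehat\Sigma=\Pi_0^{-1}(\Sigma)$ into itself.

Let $\vartheta:\widehat\Sigma\to\R/\mathbb Z$ be the angular coordinate composed with $\Pi_0$. Then $\vartheta\circ\mathfrak r=2\vartheta+e$, where $e$ is a continuous real function with $|e|<1/4$. The continuous map
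\[
\hat\vartheta~:=~\vartheta+\sum_{k\ge0}2^{-k-1}\,e\circ\mathfrak r^k
\]
satisfies $\hat\vartheta\circ\mathfrak r=2\hat\vartheta$. It is homotopic to $\vartheta$, which has degree one along a lift of the core circle of $\Sigma$. So $\hat\vartheta$ is onto.

By compactness, $\hat\vartheta$ is still onto when restricted to the invariant set $\bigcap_k\mathfrak r^k(\widehat\Sigma)\subset\cA_0$. On this set, $\mathfrak r$ has the doubling map as a factor, so its entropy is at least $\ln2$. Since the return times are bounded, the flow on $\Phi(\cA_0)$ has positive topological entropy.
\end{proof}

\end{document}
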